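# Trade-offs without Logit: Identification and Inference in One Matching Market with Arbitrary Exogenous Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical models of matching with transferable utility usually assume that the unobserved part of the surplus is separable and has a known distribution. We drop both assumptions. The shocks may be any array indexed by pairs, and they may forbid matches. We require that the men have at least two continuous characteristics, drawn independently across men and independently of the shocks and of the women. For smooth surplus functions, we prove that certain sums over the couples of a single market are centered and sub-Gaussian at scale $\sqrt N$, uniformly over all such shocks. For an invertible bilinear surplus and bounded types, we characterize the matching patterns that large markets can generate. The resulting moment equalities identify the assorting weights up to scale if and only if the men's mean payoff is not additively separable in two blocks of linear indices. Under a mild condition on the distribution of women, this holds generically, and a generic pattern is incompatible with all nonzero weights. When the weights are identified in this way and the density of men's characteristics is known or parametric, a singular vector estimates them at rate $\sqrt N$. With a known density we also obtain finite-sample confidence sets and a test of optimality.

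**Keywords:** matching, revealed preferences, unobserved heterogeneity, semiparametric inference.

**JEL codes:** C78, C14, C12.

## Introduction

> Happiness in marriage is entirely a matter of chance.
>
> Jane Austen, *Pride and Prejudice* (1813).

When partners care about several characteristics, an optimal matching must give up some sorting on one of them to get more sorting on another. Galichon and Salanié (2009) asked two questions about a single such market. Can we recover the weights that the surplus puts on the competing characteristics? And can we test that the observed matching is optimal?

Their answers rest on two assumptions taken from Choo and Siow (2006): the unobserved surplus is separable, and its components are Gumbel. The weights can then be read off the covariations of the partners' types. These covariations can never reject the model, however, and the finer tests that are available are joint tests of the logit form.

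Later work has relaxed these assumptions in part. Dupuy and Galichon (2014) extended the logit model to continuous types. Galichon and Salanié (2022) kept separability and allowed any known distribution. Gualdani and Sinha (2023) kept separability, weakened the distributional assumptions, and obtained partial identification. Fox (2010, 2018) assumed a rank-order property of equilibrium outcomes, and Fox, Yang and Hsu (2018) used data on many markets. Chiappori, Nguyen and Salanié (2026) and Fahli and Galichon (2026) survey the field.

This paper answers both questions from one market, without separability and without a distribution for the shocks. The surplus of man $i$ and woman $j$ is $\Phi(x_i,y_j)+\varepsilon_{ij}$. The array $(\varepsilon_{ij})$ may be dependent, heavy-tailed, and related in any way to the women's types. Our restriction is that the men's characteristics $x_i$ are independent draws from a density $p$, unrelated to the shocks and to the women.

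Suppose that the surplus puts weight $\lambda_1$ on the product of the spouses' educations and $\lambda_2$ on the product of their incomes. The envelope theorem gives
$$
\lambda_1\,\frac{\partial\,E[\text{wife's education}\mid x]}{\partial\,\text{husband's income}}
=\lambda_2\,\frac{\partial\,E[\text{wife's income}\mid x]}{\partial\,\text{husband's education}}. \tag{0.1}
$$
The ratio of the weights is thus a ratio of two regression slopes, whatever the shocks.

The difficulty is that (0.1) is an average over markets, and we see only one. Moving a single man can change every couple, and unrestricted shocks provide no independence or mixing across couples. Our main result shows that none is needed. For a bilinear surplus $x^\top\Lambda y$, its simplest form is
$$
E\prod_{i=1}^N\frac{p(x_i-A\Lambda\hat y_i)}{p(x_i)}\le 1 , \tag{0.2}
$$
where $\hat y_i$ is the type of man $i$'s wife and $A$ is any skew-symmetric matrix. This holds for every market size and every array of shocks. A local version shows that the sample analogues of (0.1) hold with errors of order $N^{-1/2}$ and Gaussian tails, as they would for independent couples.

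For the bilinear model we then determine which matching patterns can arise in large markets. We show that there are no other smooth local moment equalities, and we give a necessary and sufficient condition for these equalities to identify the weights. We also show that the rate $\sqrt N$ cannot be improved.

Several ingredients are borrowed. The envelope argument behind (0.1) is classical in discrete choice (McFadden, 1981) and in mechanism design (Rochet, 1987). Allen and Rehbeck (2019) used this symmetry for distribution-free identification, and Shi, Shum and Song (2018) used the related cyclic monotonicity. Both work with repeated observations of the optimization problem. Chiappori, Oreffice and Quintana-Domeque (2012) used regression slopes to measure trade-offs in a single-index model. Peyré, Poon and Tron (2026) study identification of costs in optimal transport without shocks. Weighting by the score of the regressors comes from Stoker (1986). The proof of (0.2) is in the spirit of Minty's (1962) parametrization of monotone maps, and of the change of variables for anticipating shifts (Ramer, 1974; Üstünel and Zakai, 2000). To our knowledge the inequality is new, and so is inference from one matching market that is valid uniformly over the shocks.

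The exogeneity assumption has a real cost. It excludes unobserved traits of men that are correlated with $x$. It also excludes women's random coefficients on $x$, so our model does not contain all separable models.

Section 1 describes the market and Section 2 states the main inequalities. Section 3 characterizes rationalizable patterns, Section 4 studies identification, and Section 5 deals with inference. Section 6 gives extensions. Appendix A lists the standard facts we use, and Appendix B contains the proofs.

**Summary of the notation.** There are $N$ men and $N$ women, and $\mathfrak S_N$ is the set of permutations. Men's types have law $P$ and density $p$ on $\mathbb R^d$. The set of laws with margins $P$ and $Q$ is $\mathcal M(P,Q)$, and it carries the weak topology. The empirical law of the couples $(x_i,\hat y_i)$ is $\hat\Pi_N$. We write $|\cdot|$ for the Euclidean norm of a vector or of an array of weights, and $\|\cdot\|$ for the operator norm.

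## 1 The Assignment Problem

### 1.1 Populations and surplus

Man $i$ has an observed type $x_i\in\mathbb R^d$, and woman $j$ has an observed type $y_j$ in a subset $\mathcal Y$ of a Euclidean space. Their match creates the surplus
$$
\Phi(x_i,y_j)+\varepsilon_{ij},\qquad \varepsilon_{ij}\in[-\infty,+\infty).
$$
The value $-\infty$ stands for a couple that cannot form. We assume that some permutation avoids all such couples.

The *environment* $\omega$ consists of the women's types, the array $(\varepsilon_{ij})$, and any random device used to break ties.

**Assumption (OM): Optimal Matching.** The observed matching $\hat\sigma$ is a measurable function of $(x_1,\dots,x_N,\omega)$ that maximizes
$$
\sum_{i=1}^N\big(\Phi(x_i,y_{\sigma(i)})+\varepsilon_{i\sigma(i)}\big)
$$
over $\sigma\in\mathfrak S_N$. The analyst observes the couples $(x_i,\hat y_i)$, where $\hat y_i=y_{\hat\sigma(i)}$.

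With transferable utility, every stable matching maximizes this sum (Shapley and Shubik, 1971).

### 1.2 Specifying the idiosyncratic surplus

**Assumption (EX): Exogeneity.** The types $x_1,\dots,x_N$ are i.i.d. with density $p$, and they are independent of $\omega$.

Nothing else is assumed about $\omega$, and its law may change freely with $N$. For instance, (EX) allows:

- pair-specific shocks with any joint distribution;
- men's random tastes for any observed or unobserved trait of the women;
- an unobserved network of acquaintances, or an unobserved division into submarkets;
- no shocks at all.

It also covers taste shocks that each person draws i.i.d. for each type of partner, as in the logit model, since no two men share a type.

### 1.3 Specifying the observable surplus

**Assumption (SB): Smooth Basis.** The observable surplus is $\Phi_\Lambda=\sum_{k=1}^K\Lambda_k\phi^k$, with $K\ge2$ known basis functions and assorting weights normalized by $|\Lambda|=1$. Each $\phi^k(\cdot,y)$ is $C^2$. Its gradient and Hessian in $x$ are bounded on $\mathbb R^d\times\mathcal Y$, and the gradient is continuous in $(x,y)$. The density $p$ is positive and $C^2$ on a nonempty open set $D$.

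The set $D$ may be any part of the support. Our identification results concern the following special case.

**Specification (BL): Bilinear Surplus.** Assumption (SB) holds with $d\ge2$, with $\mathcal Y$ a bounded subset of $\mathbb R^d$, and with $\Phi_\Lambda(x,y)=x^\top\Lambda y$ for an invertible $d\times d$ matrix $\Lambda$. The density $p$ is bounded and has bounded support.

## 2 Properties of the Optimal Matching

### 2.1 An exact inequality

We begin with the intuition. Suppose that each man's type could react to the wife he is offered, and that it reacted against her. Call a matching *self-confirming* if it is optimal for the types that it induces. Optimality makes wives move with types, while the reaction makes types move against wives. So there can be at most one self-confirming matching. Summing probabilities over all matchings gives an inequality for the actual market.

**Theorem 1 (Likelihood inequality).** *Assume (OM) and (EX), with $\Phi(x,y)=x^\top\Lambda y$ for any matrix $\Lambda$. Let $Z$ be a random variable and $\zeta(g,z)\in\mathbb R^d$ a measurable function such that*
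$$
(g-g')\cdot\big(\zeta(g,z)-\zeta(g',z)\big)\le0\quad\text{for all }g,g'\in\mathbb R^d\text{ and all }z. \tag{2.1}
$$
*Suppose that $\zeta(g,Z)$ has a density $q(\cdot\mid g)$, jointly measurable in its two arguments. Then*
$$
E\left[\,\prod_{i=1}^N\frac{q(x_i\mid\Lambda\hat y_i)}{p(x_i)}\;\middle|\;\omega\right]\le1 . \tag{2.2}
$$

With two or more characteristics, a type can react at right angles to the wife. If $A$ is skew-symmetric, then $\zeta(g,z)=z+Ag$ satisfies (2.1) with equality, and taking $Z\sim p$ gives (0.2). Since $-A$ works as well as $A$, the restriction is two-sided.

For example, let $p$ be standard normal. The sum $\sum_i|A\Lambda\hat y_i|^2$ is the same for all matchings. When it is positive, applying (2.2) to the multiples of $A$ and using Chernoff's bound gives
$$
\Pr\left(\Big|\sum_i x_i^\top A\Lambda\hat y_i\Big|>r\Big(\sum_j|A\Lambda y_j|^2\Big)^{1/2}\right)\le2e^{-r^2/2}\quad\text{for all }r>0 .
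$$

### 2.2 Circulations

We now let $A$ depend on $x$, and we allow a nonlinear surplus. A *test field* is a $C^2$ map $A$ from $\mathbb R^d$ to skew-symmetric $d\times d$ matrices, with compact support in $D$. It defines a vector field $F_A$, zero outside $D$, with components
$$
F_{A,b}(x)=\frac1{p(x)}\sum_{a=1}^d\partial_a\big(pA^{ab}\big)(x). \tag{2.3}
$$
Skew-symmetry gives $\operatorname{div}(pF_A)=0$. Moving the men along $F_A$ therefore leaves their distribution unchanged. The *circulation*
$$
T_A=\sum_{i=1}^NF_A(x_i)\cdot\nabla_x\Phi_\Lambda(x_i,\hat y_i)
$$
is the first-order effect of this move on social surplus. It is linear in $\Lambda$ and does not involve the shocks.

**Theorem 2 (Circulations are sub-Gaussian).** *Assume (OM), (EX) and (SB), and let $A$ be a test field. There is a constant $c$, depending only on $p$, $A$ and the bounds in (SB), such that*
$$
E\big[e^{tT_A}\mid\omega\big]\le e^{cNt^2}\quad\text{for all }t\in\mathbb R . \tag{2.4}
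$$
*In particular, $c$ does not depend on $N$, on $\Lambda$ or on the environment.*

When $d=2$, a test field amounts to one function $\psi=pA^{12}$, and $pF_A=(-\partial_2\psi,\partial_1\psi)$. In the education and income example, $T_A/N$ estimates the difference between the two sides of (0.1), integrated against $\psi$.

## 3 Rationalizable Patterns

We assume (BL) in this section and the next. Say that a law $\Pi$ is *generated by* $\Lambda$ if $\hat\Pi_N\to\Pi$ in probability along some sequence of markets with weights $\Lambda$ that satisfy (OM) and (EX) and have uniformly bounded women's types.

Let $\mathcal R_\Lambda$ be the set of laws of pairs $(X,Y)$ such that $X\sim P$ and
$$
\Lambda Y=\nabla U(X)\quad\text{almost surely}. \tag{3.1}
$$
Here $U$ is a random convex function on $\mathbb R^d$, independent of $X$, with $U(0)=0$ and a nonrandom Lipschitz bound. It represents a man's contribution to social surplus as a function of his own type. The set $\mathcal R_\Lambda$ is convex.

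**Theorem 3 (Empirical content).** *Under (BL), a law $\Pi$ is generated by $\Lambda$ if and only if $\Pi\in\mathcal R_\Lambda$. In that case the women's types can be taken i.i.d.*

Let $m(x)=E_\Pi[Y\mid X=x]$. Averaging (3.1) gives
$$
\Lambda m=\nabla u\quad\text{almost everywhere on }D, \tag{3.2}
$$
where the convex function $u=E\,U$ is the men's *mean payoff*. When $m$ is differentiable, (0.1) expresses the symmetry of the Hessian of $u$.

Membership in $\mathcal R_\Lambda$ also entails inequalities. But circulations exhaust the smooth equalities that are local to $D$.

**Proposition 1 (No other equalities).** *Assume (BL), with $D$ convex and $p$ of class $C^\infty$ on $D$. Let $f\in C^\infty(\mathbb R^d\times\mathbb R^d)$ vanish when $x$ lies outside a compact subset of $D$. Then $E_\Pi f(X,Y)=0$ for all $\Pi\in\mathcal R_\Lambda$ if and only if*
$$
f(x,y)=f_0(x)+F_A(x)\cdot\Lambda y
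$$
*for a test field $A$ and a function $f_0$ with $E_Pf_0=0$.*

## 4 Identification

Given a pattern $\Pi$, the weights that satisfy all of the equalities form a linear space:
$$
\mathcal L(\Pi)=\big\{\Lambda'\in\mathbb R^{d\times d}:\ E_\Pi[F_A(X)\cdot\Lambda'Y]=0\text{ for every test field }A\big\}.
$$

Equation (0.1) is uninformative when both cross-slopes vanish. The mean payoff is then locally a function of education plus a function of income. Up to a linear change of coordinates, this is the only obstacle to identification. Say that $u$ *splits* if $\mathbb R^d=V_1\oplus V_2$ for two nonzero subspaces such that
$$
\partial_{v_1}\partial_{v_2}u=0\ \text{ on }D\quad\text{for all }v_1\in V_1,\ v_2\in V_2,
$$
in the sense of distributions.

**Theorem 4 (Trade-offs identify the weights).** *Assume (BL), and let $\Pi\in\mathcal R_\Lambda$ have mean payoff $u$. Then $\mathcal L(\Pi)=\mathbb R\Lambda$ if and only if $u$ does not split. In that case $\Lambda$ is the only matrix of norm one that generates $\Pi$.*

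If the regression $m$ is affine, then $u$ splits. Identification of the full matrix of weights by these equalities therefore relies on some nonlinearity. The required nonlinearity is typical.

**Theorem 5 (Generic identification and rejection).** *Assume (BL). Let $Q$ have bounded support and a density that is bounded away from zero on some ball.*

*a) The patterns with $\mathcal L(\Pi)=\mathbb R\Lambda$ form a relatively open and dense subset of $\mathcal R_\Lambda\cap\mathcal M(P,Q)$.*

*b) The patterns with $\mathcal L(\Pi)=\{0\}$ form an open and dense subset of $\mathcal M(P,Q)$. No nonzero matrix of weights generates any of them.*

Part b) shows that the model has empirical content even though the law of the shocks is free.

To see what part a) adds to the logit method, let $P=Q$ be uniform on the unit disc. Let $\Pi_0$ match half of the men with identical women and the other half at random. Then $\Pi_0\in\mathcal R_\Lambda$ for every symmetric positive definite $\Lambda$, and by symmetry the logit weights that reproduce its covariations are proportional to the identity. By part a), each such $\Lambda$ is point identified at patterns arbitrarily close to $\Pi_0$. Nearly identical covariations can thus hide very different weights, which circulations tell apart.

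## 5 Inference

We return to a general basis. Choose test fields $A_1,\dots,A_L$, and let $D_0$ be the union of their supports.

The fields $F_{A_l}$ depend on $p$ only through the score $s=\nabla\log p$. Let $\hat s$ be any estimator of $s$, possibly computed from the same data, and let $\hat F_l$ be the field obtained by using $\hat s$ in place of $s$. Define
$$
\hat\Gamma_{lk}=\frac1N\sum_{i}\hat F_l(x_i)\cdot\nabla_x\phi^k(x_i,\hat y_i),
\qquad
e_N=\frac1N\sum_{i:\,x_i\in D_0}|\hat s(x_i)-s(x_i)| .
$$
When $p$ is known, $e_N=0$.

Let $\gamma_1\le\gamma_2$ be the square roots of the two smallest eigenvalues of $\hat\Gamma^\top\hat\Gamma$. The *circulation estimator* $\hat\Lambda$ is a unit eigenvector for the smallest one. Computing it does not require solving an assignment problem.

**Theorem 6 (Inference from one market).** *Assume (OM), (EX) and (SB). There are constants $c$ and $c'$, depending only on $p$, the test fields and the bounds in (SB), with the following property. For $\alpha\in(0,1)$ let*
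$$
r_N=2\sqrt{\frac{cL\log(2L/\alpha)}{N}}+c'e_N .
$$
*For every $N$ and every law of the environment, with probability at least $1-\alpha$,*
$$
|\hat\Gamma\Lambda|\le r_N,\qquad \gamma_1\le r_N,\qquad \gamma_2\,\sin\angle(\hat\Lambda,\Lambda)\le r_N. \tag{5.1}
$$

When $p$ is known, or a bound on $e_N$ is available, the first inequality gives a confidence set. The second gives a level-$\alpha$ test of optimality, jointly with (EX) and the chosen basis. Neither requires that the weights be identified or that $\hat\Pi_N$ converge.

In the bilinear case with known $p$, Theorem 1 also gives confidence sets that involve no constants. Average the product in (2.2) over any fixed choices of $\zeta$, and keep the weights for which the average is below $1/\alpha$. Markov's inequality guarantees coverage. The products are e-values in the sense of Vovk and Wang (2021).

For rates, let $\Gamma(\Pi)$ be the matrix with entries $E_\Pi[F_{A_l}(X)\cdot\nabla_x\phi^k(X,Y)]$.

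**Corollary 1 (Rate and power).** *Assume (SB). Suppose that $\hat\Pi_N\to\Pi$ and $e_N\to0$ in probability.*

*a) If (OM) and (EX) hold and $\Gamma(\Pi)$ has rank $K-1$, then $\sin\angle(\hat\Lambda,\Lambda)=O_P(N^{-1/2}+e_N)$.*

*b) If $\Gamma(\Pi)$ has rank $K$, then $\gamma_1>r_N$ with probability tending to one.*

Under (BL), finitely many test fields cut out $\mathcal L(\Pi)$. So the rank condition in a) can be met whenever $u$ does not split, and the convexity of $u$ then determines the sign of $\Lambda$.

The rate is $\sqrt N$ when $p$ is known. It is also $\sqrt N$ when the score is Lipschitz, uniformly on $D_0$, in a parameter estimated at that rate. If $p$ is only known to have $k\ge2$ bounded derivatives, kernel estimators give $e_N=O_P\big((\log N/N)^{(k-1)/(2k+d)}\big)$ (Hansen, 2008). We do not prove the rate $\sqrt N$ in this last case.

No method can do better than $\sqrt N$ over all environments.

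**Proposition 2 (The rate is sharp).** *Assume (BL). There are laws of the environment, for even $N$, under which $\Lambda$ generates a pattern whose mean payoff does not split, and a constant $C$ with the following property. For all $\Lambda'$, the laws of the data under $\Lambda$ and $\Lambda'$ are within $C\sqrt N\,|\Lambda-\Lambda'|$ in total variation.*

## 6 Extensions and Concluding Remarks

The proofs of Theorems 1 and 2 use little about permutations. They need only a finite set of allocations $\sigma$ and an objective
$$
\sum_i\Phi\big(x_i,y_i(\sigma)\big)+\epsilon(\sigma), \tag{6.1}
$$
where the set, the $y_i(\sigma)$ and the $\epsilon(\sigma)$ are determined by $\omega$. This gives the first two extensions below.

**Surveys.** Suppose that we observe the couples of $n$ men, whose labels are chosen independently of the types and of the environment. Put the types of the other men into $\omega$, and their surplus into $\epsilon(\sigma)$. Then Theorems 1, 2 and 6 hold with $n$ in place of $N$. The size and the boundaries of the market need not be known.

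**Singles and constraints.** Singlehood can be treated as one more value of $y$, provided that the sums run over all men. The form (6.1) also covers unequal numbers of men and women, quotas, and many-to-one matching with an observable surplus that is additive over workers.

**Other covariates.** Let men have further covariates $w_i$, which may be discrete and related in any way to the shocks. Include them in $\omega$, and suppose that the $x_i$ are independent given $\omega$, with densities $p(\cdot\mid w_i)$. The surplus and the test field may then depend on $w_i$. Theorem 2 holds with the same proof if the bounds used there are uniform in $w$. So only two characteristics, on one side of the market, need to be continuous and conditionally exogenous.

**Women's tastes.** Some restriction on women's tastes for $x$ is unavoidable, since an unrestricted term $\xi_j(x_i)$ can absorb $\Phi(x_i,y_j)$ entirely. We do not know whether equality restrictions survive when both sides have independent random coefficients.

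## Appendix A. Facts from Analysis

**A1.** A finite convex function on $\mathbb R^d$ is differentiable almost everywhere. If convex functions converge locally uniformly, their gradients converge almost everywhere (Rockafellar, 1970, Theorems 25.5 and 24.5). On any ball, a finite convex function agrees with a globally Lipschitz convex function: the supremum of its supporting affine functions at points of the ball.

**A2.** Assume (BL). For each law $Q$ with bounded support, a unique $\operatorname{Opt}(Q)\in\mathcal M(P,Q)$ maximizes $E[X^\top\Lambda Y]$. If $u$ is convex and $X\sim P$, the law $\Pi_u$ of $(X,\Lambda^{-1}\nabla u(X))$ is the maximizer for its own margins (Brenier, 1991). If $P_n\to P$ and $Q_n\to Q$ with uniformly bounded supports, then maximizers over $\mathcal M(P_n,Q_n)$ converge to $\operatorname{Opt}(Q)$ (Villani, 2009, Theorem 5.20).

**A3.** Let $D\subset\mathbb R^d$ be open and convex, with $d\ge2$. Every smooth divergence-free field $v$ with compact support in $D$ can be written $v_b=\sum_a\partial_aB^{ab}$, where $B$ is smooth, skew-symmetric and compactly supported in $D$. This is the Poincaré lemma with compact supports (Bott and Tu, 1982, §4).

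## Appendix B. Proofs

### B.1 A counting lemma

In B.1 to B.3 we fix $\omega$. By (EX), $\mathbf x=(x_1,\dots,x_N)$ still has density $\mathbf p(\mathbf x)=\prod_ip(x_i)$. We keep only the permutations for which $\epsilon(\sigma)=\sum_i\varepsilon_{i\sigma(i)}$ is finite. We regard $\hat\sigma(\mathbf x)$ as defined on all of $\mathbb R^{Nd}$, completing it by any measurable choice of a maximizer where needed.

**Lemma 1.** *Let $(\mathbf X^\sigma)_\sigma$ be random vectors in $\mathbb R^{Nd}$, defined on one probability space, with densities $\mathbf q^\sigma$. Suppose that almost surely at most one $\sigma$ satisfies $\hat\sigma(\mathbf X^\sigma)=\sigma$. Then*
$$
E\big[\mathbf q^{\hat\sigma(\mathbf x)}(\mathbf x)/\mathbf p(\mathbf x)\big]\le1 .
$$

*Proof.* The expectation equals
$$
\sum_\sigma\int_{\{\hat\sigma=\sigma,\ \mathbf p>0\}}\mathbf q^\sigma(\mathbf x)\,d\mathbf x\ \le\ \sum_\sigma\Pr\big(\hat\sigma(\mathbf X^\sigma)=\sigma\big).
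$$
The events on the right are disjoint up to null sets. ∎

### B.2 Proof of Theorem 1

Let $\mathbf g^\sigma=(\Lambda y_{\sigma(i)})_i$. The total surplus of $\sigma$ is $S_\sigma(\mathbf x)=\mathbf g^\sigma\cdot\mathbf x+\epsilon(\sigma)$.

Take independent copies $Z_1,\dots,Z_N$ of $Z$, and set $\mathbf X^\sigma=(\zeta(\Lambda y_{\sigma(i)},Z_i))_i$. This vector has density $\prod_iq(x_i\mid\Lambda y_{\sigma(i)})$. So almost surely it avoids each of the finitely many hyperplanes $\{S_\sigma=S_\tau\}$ with $\mathbf g^\sigma\ne\mathbf g^\tau$.

Suppose that $\hat\sigma(\mathbf X^\sigma)=\sigma$ and $\hat\sigma(\mathbf X^\tau)=\tau$. By (2.1),
$$
\big[S_\sigma(\mathbf X^\sigma)-S_\tau(\mathbf X^\sigma)\big]+\big[S_\tau(\mathbf X^\tau)-S_\sigma(\mathbf X^\tau)\big]
=(\mathbf g^\sigma-\mathbf g^\tau)\cdot(\mathbf X^\sigma-\mathbf X^\tau)\le0 .
$$
Both brackets are nonnegative by optimality, so both vanish. Outside the null event above, this forces $\mathbf g^\sigma=\mathbf g^\tau$. Then $\mathbf X^\sigma=\mathbf X^\tau$, and hence $\sigma=\hat\sigma(\mathbf X^\sigma)=\tau$. Lemma 1 gives (2.2). ∎

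### B.3 Proof of Theorem 2

Let $M$ bound $|\nabla_x\Phi_\Lambda|$ and $\|\nabla_x^2\Phi_\Lambda\|$ for all unit $\Lambda$, and set $\kappa=M+1$. Define
$$
\Psi(x,y)=\Phi_\Lambda(x,y)+\tfrac\kappa2|x|^2,\qquad G=\nabla_x\Psi,\qquad H=\nabla_x^2\Psi .
$$
Then $I\preceq H\preceq(2M+1)I$. Replacing $\Phi_\Lambda$ by $\Psi$ does not change the optimal matchings.

Let $D_A$ be the support of $A$. In Steps 1 to 3 we take $|t|\le t_0$. The small number $t_0>0$ and all constants in $O(\cdot)$ depend only on $p$, $A$ and $M$.

*Step 1: a change of variables.* For $y\in\mathcal Y$ and $z\in\mathbb R^d$, consider the equation
$$
x=z-tA(z)G(x,y). \tag{B.1}
$$
The right side is a contraction in $x$, so there is a unique solution $x=\zeta_y(z)$. It equals $z$ when $z\notin D_A$. Moreover $|\zeta_y(z)-z|=O(|t|)$, because $G$ is Lipschitz in $x$ and bounded on $D_A\times\mathcal Y$.

By the implicit function theorem $\zeta_y$ is $C^1$, and its Jacobian matrix $J$ satisfies
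$$
\big(I+tA(z)H(x,y)\big)J(z)=I-tB,\qquad B^{ac}=\sum_b\partial_cA^{ab}(z)\,G_b(x,y). \tag{B.2}
$$
Hence $\|J-I\|=O(|t|)$, which is at most $1/2$ for small $t_0$. So $\zeta_y$ is a $C^1$ diffeomorphism of $\mathbb R^d$. It fixes every point outside $D_A$, and therefore maps $D_A$ onto itself.

*Step 2: the likelihood ratio.* If $Z\sim p$, then $\zeta_y(Z)$ has density $q(x\mid y)=p(z)/\det J(z)$, where $z=\zeta_y^{-1}(x)$.

Let $x\in D_A$. For small $t_0$, the segment $[x,z]$ lies in a fixed compact subset of $D$. By (B.1),
$$
\log p(z)-\log p(x)=t\sum_{a,b}\partial_a\log p(x)\,A^{ab}(x)\,G_b(x,y)+O(t^2).
$$
Since $A$ is skew-symmetric and $H$ is symmetric, $\operatorname{tr}(AH)=0$. So (B.2) gives
$$
-\log\det J(z)=t\operatorname{tr}B+O(t^2)=t\sum_{a,b}\partial_aA^{ab}(x)\,G_b(x,y)+O(t^2).
$$
Adding these and using (2.3),
$$
\log\frac{q(x\mid y)}{p(x)}=t\,F_A(x)\cdot G(x,y)+O(t^2). \tag{B.3}
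$$
Outside $D_A$ we have $q=p$ and $F_A=0$, so (B.3) holds wherever $p>0$.

*Step 3: at most one matching is self-confirming.* Draw $Z_1,\dots,Z_N$ independently from $p$, and set $\mathbf X^\sigma=(\zeta_{y_{\sigma(i)}}(Z_i))_i$. Let
$$
V_\sigma(\mathbf x)=\sum_i\Psi(x_i,y_{\sigma(i)})+\epsilon(\sigma),\qquad \mathbf G^\sigma=\nabla V_\sigma(\mathbf X^\sigma).
$$
Suppose that $\hat\sigma(\mathbf X^\sigma)=\sigma$ and $\hat\sigma(\mathbf X^\tau)=\tau$. Optimality and $H\succeq I$ give
$$
V_\tau(\mathbf X^\tau)\ge V_\sigma(\mathbf X^\tau)\ge V_\sigma(\mathbf X^\sigma)+\mathbf G^\sigma\cdot(\mathbf X^\tau-\mathbf X^\sigma)+\tfrac12|\mathbf X^\tau-\mathbf X^\sigma|^2 .
$$
Exchange $\sigma$ and $\tau$, add the two inequalities, and use (B.1):
$$
|\mathbf X^\sigma-\mathbf X^\tau|^2\le(\mathbf G^\sigma-\mathbf G^\tau)\cdot(\mathbf X^\sigma-\mathbf X^\tau)
=-t\sum_i(G_i^\sigma-G_i^\tau)^\top A(Z_i)\,(G_i^\sigma-G_i^\tau)=0 .
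$$
So $\mathbf X^\sigma=\mathbf X^\tau$, and $\sigma=\tau$.

*Step 4: conclusion.* Let $T'=\sum_iF_A(x_i)\cdot G(x_i,\hat y_i)$. Lemma 1 and (B.3) give $E\,e^{tT'}\le e^{c_1Nt^2}$ for $|t|\le t_0$. Since $|T'|\le c_2N$, the same bound holds for all $t$ once $c_1\ge c_2/t_0$.

Now $T_A=T'-T''$, where $T''=\kappa\sum_iF_A(x_i)\cdot x_i$. The terms of $T''$ are i.i.d. and bounded. They are centered, because
$$
\int p\,F_A\cdot x\,dx=-\int p\operatorname{tr}A\,dx=0 .
$$
Hoeffding's lemma gives $E\,e^{tT''}\le e^{c_3Nt^2}$ for all $t$. By the Cauchy–Schwarz inequality,
$$
E\,e^{tT_A}\le\big(E\,e^{2tT'}\;E\,e^{-2tT''}\big)^{1/2}\le e^{2(c_1+c_3)Nt^2}. \qquad ∎
$$

### B.4 Proof of Theorem 3

For $R>0$, let $\mathcal U$ be the set of convex $R$-Lipschitz functions that vanish at $0$. It is a compact metric space under locally uniform convergence. By A1 and dominated convergence, $u\mapsto\Pi_u$ is continuous on $\mathcal U$. So the mixtures $\int\Pi_u\,d\nu(u)$, over probabilities $\nu$ on $\mathcal U$, form a compact set. The union of these sets over $R$ is $\mathcal R_\Lambda$.

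*Necessity.* Let $R$ bound all the $|\Lambda y_j|$. Given $\omega$ and the other men's types, consider the maximal total surplus as a function of $x_i$. Let $U_i$ be this function minus its value at $0$.

Then $U_i\in\mathcal U$, as a maximum of affine functions, and $U_i$ is independent of $x_i$ by (EX). The vector $\Lambda\hat y_i$ is a subgradient of $U_i$ at $x_i$, so it equals $\nabla U_i(x_i)$ almost surely. The mean measure $E\,\hat\Pi_N$ is therefore a mixture over $\mathcal U$. It converges to $\Pi$, so $\Pi$ is such a mixture too.

*Sufficiency.* Let $\Pi=\int\Pi_u\,d\nu(u)$, let $Q_u$ be the second margin of $\Pi_u$, and let $\rho$ be the bounded Lipschitz distance. Fix $\delta>0$.

By A2, $\operatorname{Opt}(Q_u)=\Pi_u$, and $\operatorname{Opt}$ is uniformly continuous on the laws supported in a fixed ball. The map $u\mapsto\Pi_u$ is uniformly continuous, and $\rho$ is convex in each argument. Hence we can partition $\mathcal U$ into finitely many Borel cells so small that every cell $C$ with $\nu(C)>0$ satisfies
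$$
\rho\big(\operatorname{Opt}(Q_C),\Pi_u\big)\le\delta\ \text{ for all }u\in C,\qquad\text{where }Q_C=\frac1{\nu(C)}\int_CQ_u\,d\nu(u).
$$

Draw $(U_j,X_j')$ i.i.d. from $\nu\otimes P$, independently of the men's types, and set $y_j=\Lambda^{-1}\nabla U_j(X_j')$. Let $\varepsilon_{ij}=0$ if $U_i$ and $U_j$ lie in the same cell, and $\varepsilon_{ij}=-\infty$ otherwise. The identity permutation is feasible, (EX) holds, and the market separates into one balanced submarket for each cell.

In cell $C$ the empirical margins converge to $P$ and $Q_C$. By A2, $\hat\Pi_N$ converges almost surely to $\sum_C\nu(C)\operatorname{Opt}(Q_C)$, which is within $\delta$ of $\Pi$. Letting $\delta$ decrease to zero slowly enough with $N$ gives $\hat\Pi_N\to\Pi$ in probability. ∎

### B.5 Proof of Proposition 1

The condition is sufficient. Indeed $pF_A$ is divergence-free with compact support, so $\int pF_A\cdot\nabla u\,dx=0$ for every Lipschitz $u$.

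For necessity, let $h(x,g)=p(x)f(x,\Lambda^{-1}g)$. By the last statement in A1, $\int h(x,\nabla u(x))\,dx=0$ for every finite convex $u$.

Take $u$ quadratic with Hessian $S\succ0$, and let $\eta\in C_c^\infty(D)$. Then $u+t\eta$ is convex for small $|t|$. Differentiating at $t=0$ shows that $x\mapsto\nabla_gh(x,\nabla u(x))$ is divergence-free on $D$. At a given $x$, the gradient $g=\nabla u(x)$ and the matrix $S$ can be chosen freely. Therefore
$$
\sum_a\partial_{x_a}\partial_{g_a}h(x,g)+\operatorname{tr}\big(S\,\nabla_g^2h(x,g)\big)=0\quad\text{for all }x\in D,\ g\in\mathbb R^d,\ S\succ0 .
$$

It follows that $\nabla_g^2h=0$. So $h=h_0(x)+v(x)\cdot g$, where $v$ has compact support in $D$ and $\operatorname{div}v=0$. Take $B$ from A3 and set $A=B/p$, so that $v=pF_A$. Finally, choosing $u=0$ gives $\int h_0\,dx=0$. ∎

### B.6 Proof of Theorem 4

For any matrix $\Lambda'$,
$$
E_\Pi[F_A(X)\cdot\Lambda'Y]=\sum_{a,b}\int\partial_a(pA^{ab})\,(\Lambda'm)_b\,dx .
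$$
The product $pA$ ranges over all $C^2$ skew-symmetric fields with compact support in $D$. Hence
$$
\Lambda'\in\mathcal L(\Pi)\iff\text{the distributional Jacobian of }\Lambda'm\text{ is symmetric on }D. \tag{B.4}
$$

Write $\Lambda'=W\Lambda$. Let $\mathcal H$ be the linear space of the symmetric matrices $\int u\,\nabla^2\eta\,dx$, for $\eta\in C_c^\infty(D)$. By (3.2) and (B.4), $\Lambda'\in\mathcal L(\Pi)$ if and only if $WH$ is symmetric for all $H\in\mathcal H$. Scalar matrices $W$ always qualify. Also, $u$ splits along $V_1\oplus V_2$ if and only if $v_1^\top Hv_2=0$ for all $H\in\mathcal H$, $v_1\in V_1$ and $v_2\in V_2$.

Suppose that $u$ splits, and let $E_1$ be the projection on $V_1$ along $V_2$. Then $E_1^\top H=E_1^\top HE_1$ is symmetric for all $H\in\mathcal H$. So the nonscalar matrix $W=E_1^\top$ qualifies.

Conversely, suppose that a nonscalar $W$ qualifies. There are two cases.

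- *Some $H_0\in\mathcal H$ is positive definite.* Put $\tilde W=H_0^{-1/2}WH_0^{1/2}$ and $\tilde H=H_0^{-1/2}HH_0^{-1/2}$. Then $\tilde W\tilde H=H_0^{-1/2}(WH)H_0^{-1/2}$ is symmetric for all $H\in\mathcal H$. Taking $H=H_0$ shows that $\tilde W$ is symmetric, so it commutes with every $\tilde H$. Let $V$ be an eigenspace of $\tilde W$. It is a proper subspace, invariant under every $\tilde H$. Hence $u$ splits along $H_0^{-1/2}V\oplus H_0^{-1/2}V^\perp$.

- *No element of $\mathcal H$ is positive definite.* The elements that come from $\eta\ge0$ are positive semidefinite. They span $\mathcal H$ and are closed under addition. A null vector $v\neq0$ of one of maximal rank is therefore a null vector of all of them. Hence $u$ splits along $\mathbb Rv\oplus v^\perp$.

For the last claim, suppose that $u$ does not split and that a matrix $\Lambda'$ of norm one generates $\Pi$. By Theorem 2, $\Lambda'\in\mathcal L(\Pi)$, so $\Lambda'=\pm\Lambda$. If $\Lambda'=-\Lambda$, then Theorem 3 and (3.2) show that $-\nabla u$ is also the gradient of a convex function on $D$. Then $\nabla^2u=0$ on $D$ and $u$ splits, a contradiction. ∎

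### B.7 Proof of Theorem 5

We have $\dim\mathcal L(\Pi)\le k$ if and only if, for some finite list of test fields, $\Gamma(\Pi)$ has a nonzero minor of order $d^2-k$. Such a minor is continuous in $\Pi$, and it is a polynomial along any segment. So in any convex subset of $\mathcal M(P,Q)$, the condition defines a relatively open set, which is dense as soon as it is nonempty. It remains to give one example for each part.

a) Here $k=1$, since $\Lambda\in\mathcal L(\Pi)$ throughout $\mathcal R_\Lambda$. Take a nonzero $\eta\in C_c^\infty(D)$ with $\|\nabla^2\eta\|\le1/2$. Let $y_0$ be the center of the ball in the statement, and set
$$
u_0(x)=x\cdot\Lambda y_0+\delta\big(\tfrac12|x|^2+\eta(x)\big).
$$

This function does not split. Suppose that $v_1\cdot v_2+\partial_{v_1}\partial_{v_2}\eta=0$ on $D$, with $v_1,v_2\ne0$. Evaluating outside the support of $\eta$ gives $v_1\cdot v_2=0$. Then $\partial_{v_1}\partial_{v_2}\eta=0$ everywhere, and compact support forces $\eta=0$.

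For small $\delta>0$, the second margin $Q_0$ of $\Pi_{u_0}$ is supported in the ball. It has a bounded density, because $p$ is bounded and $u_0$ is strongly convex. So $Q=\theta Q_0+(1-\theta)Q_1$ for some $\theta\in(0,1)$ and some law $Q_1$.

The pattern $\theta\Pi_{u_0}+(1-\theta)P\otimes Q_1$ lies in $\mathcal R_\Lambda\cap\mathcal M(P,Q)$, since a product law satisfies (3.1) with $U$ linear. Its mean payoff is $\theta u_0$ plus an affine function, and Theorem 4 applies.

b) Here $k=0$. Let $\bar y$ and $\Sigma$ be the mean and the covariance matrix of $Q$. The matrix $\Sigma$ is invertible. Choose a smooth field $v$ with compact support in $D$ and $E_Pv=0$, whose Jacobians span all $d\times d$ matrices.

For small $\delta>0$, the density $1+\delta\,v(x)\cdot(y-\bar y)$ with respect to $P\otimes Q$ defines a pattern $\Pi\in\mathcal M(P,Q)$. Its regression is $m=\bar y+\delta\Sigma v$. By (B.4), if $\Lambda'\in\mathcal L(\Pi)$, then $\Lambda'\Sigma\,ab^\top$ is symmetric for all vectors $a$ and $b$. So $\Lambda'\Sigma a$ is parallel to every nonzero $b$. Since $d\ge2$, this gives $\Lambda'=0$.

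Finally, by Theorem 2 and rescaling, any nonzero matrix that generates a pattern $\Pi$ belongs to $\mathcal L(\Pi)$. ∎

### B.8 Proof of Theorem 6 and Corollary 1

Let $c$ be the largest of the constants in Theorem 2 for $A_1,\dots,A_L$. Chernoff's bound gives $\Pr(|T_{A_l}|>r)\le2e^{-r^2/(4cN)}$. So with probability at least $1-\alpha$,
$$
|T_{A_l}|/N\le2\sqrt{c\log(2L/\alpha)/N}\quad\text{for all }l .
$$
Since $\hat F_l-F_{A_l}=A_l^\top(\hat s-s)$, we always have
$$
\big|(\hat\Gamma\Lambda)_l-T_{A_l}/N\big|\le M\sup_x\|A_l(x)\|\;e_N .
$$
This gives the first inequality in (5.1), with $c'=M\sqrt L\,\max_l\sup_x\|A_l(x)\|$. Expanding $\Lambda$ in an orthonormal basis of eigenvectors of $\hat\Gamma^\top\hat\Gamma$ gives
$$
|\hat\Gamma\Lambda|^2\ge\gamma_1^2\cos^2\angle(\hat\Lambda,\Lambda)+\gamma_2^2\sin^2\angle(\hat\Lambda,\Lambda),
$$
which implies the other two.

For the corollary, the functions $F_{A_l}\cdot\nabla_x\phi^k$ are bounded and continuous, so $\hat\Gamma\to\Gamma(\Pi)$ in probability. In case a), $\gamma_2$ has a positive limit and (5.1) applies. In case b), $\gamma_1$ has a positive limit while $r_N\to0$. ∎

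### B.9 Proof of Proposition 2

Choose vectors $y^1,\dots,y^{2d-1}$, any $d$ of which are linearly independent, and put $g_l=\Lambda y^l$. Divide the market into independent blocks of two men and two women, and forbid matches across blocks. In each block the women have types $y$ and $-y$, with $y$ uniform on the $y^l$. The couple formed by the first man and the first woman receives a standard logistic shock, and the other three receive none.

If the men have types $x$ and $x'$, the first one marries $y$ with log-odds $2(x-x')^\top\Lambda y$. The Kullback–Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their log-odds. Types are bounded, so the divergence between the laws of the data under $\Lambda$ and $\Lambda'$ is $O(N|\Lambda-\Lambda'|^2)$. Pinsker's inequality gives the bound in total variation.

By the law of large numbers, $\hat\Pi_N$ converges. Up to a constant, the mean payoff of the limit is $u(x)=E\log\cosh\big((x-X')\cdot\Lambda y\big)$, where $X'\sim P$. Hence
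$$
\nabla^2u(x)=\frac1{2d-1}\sum_l\psi_l(x\cdot g_l)\,g_lg_l^\top,\qquad\psi_l(r)=E\cosh^{-2}(r-X'\cdot g_l).
$$
Each $\psi_l$ is positive and real analytic, and it vanishes at infinity.

Suppose that $v_1^\top\nabla^2u\,v_2=0$ on $D$, with $v_1,v_2\ne0$. By analyticity this holds on $\mathbb R^d$. Send $x$ to infinity in a direction that is orthogonal to $g_l$ and to no other $g_k$. This gives $(v_1\cdot g_l)(v_2\cdot g_l)=0$ for each of the $2d-1$ indices $l$. But a nonzero vector is orthogonal to at most $d-1$ of the $g_l$. So $u$ does not split. ∎
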